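\documentclass[12pt,fleqn]{article}
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newcounter{excount}
\newenvironment{example}{\refstepcounter{excount}\medskip\noindent\textbf{Example~\arabic{excount}:}}{\eprf}
\newcommand{\eprf}{$\;\rule{1.5mm}{3mm}$\medskip}

\begin{document}

\title{Forecasting with Feedback beyond Linear Equilibria:\\ Sharp Bounds on Bias and Information Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lieli and Nieto-Barthaburu show that a forecaster with quadratic loss issues biased forecasts when a policymaker reacts to them with uncertain strength. Their equilibrium formulas cover linear equilibria, which exist only if the variance $\tau^2$ of the reaction is at most $1/4$. We treat all perfect Bayesian equilibria and all $\tau^2>0$. We find the least equilibrium bias per unit of distance from the policy target, far from that target. It equals their coefficient exactly when $\tau^2\le 3/16$, and follows a different algebraic curve until it reaches one at $\tau^2=1$. If all states are counted, their equilibrium has the least worst-case relative bias whenever it exists. Above $1/4$ some information must be lost. For a normal state, the least possible loss is of exact order $(4\tau^2-1)^{-3/4}\exp(-3\pi/\sqrt{4\tau^2-1})$ as $\tau^2\downarrow1/4$.
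\end{abstract}

\section{Introduction}

We study how biased a forecast has to be when it guides a decision that moves the variable being predicted. The setting is that of Lieli and Nieto-Barthaburu (2023), henceforth LN. A forecaster (he) observes a state $\theta$, measured as a deviation from a policy target. A decision maker (DM, she) infers the state from his forecast and offsets a random multiple of it. The multiple has mean $\mu$ and variance $\tau^2$. Two examples show how different the equilibria of this game can be.

\begin{example}\label{ex:lin}
(A linear forecast) Let $\tau^2\le1/4$ and put
\begin{equation}\label{eq:lambda}
\lambda=\frac{1-\sqrt{1-4\tau^2}}{2}.
\end{equation}
LN show that the forecast $(1-\lambda-\mu)\theta$ is an equilibrium if its slope is nonzero. Their central result (Proposition 2, specialised to equilibrium in Corollary 2) says that its conditional bias is $\lambda\theta$ and its Mincer-Zarnowitz (MZ) slope is $(1-\mu)/(1-\mu-\lambda)$. A second linear equilibrium has $1-\lambda$ in place of $\lambda$.
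\end{example}

\begin{example}\label{ex:sign}
(A two-valued forecast) Let $\theta$ be symmetric about the target and let $\mu<1$. For every $\tau^2$ it is an equilibrium to report $\pm(1-\mu)E|\theta|$ according to the sign of $\theta$; see Section~\ref{sec:eq}. This forecast equals the expected outcome given the forecast, so it passes the MZ test exactly.
\end{example}

It is therefore not clear which conclusions of LN come from feedback and which come from linearity, nor what remains of them when $\tau^2>1/4$. We give three answers.

First, bias is a feature of every equilibrium, and its least possible size can be computed. There is an explicit coefficient $\beta(\tau^2)$ such that the relative bias comes close to $\beta(\tau^2)$, or exceeds it, at every scale. No larger coefficient has this property. We have $\beta=\lambda$ for $\tau^2\le3/16$. For $3/16<\tau^2\le1/4$, coarse forecasts can be less biased in extreme states than any fully revealing forecast. The formula for $\beta$ continues smoothly through $\tau^2=1/4$.

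Second, the two linear equilibria bound all others that respond to the state near the target. They do so locally in general, and at every state if the equilibrium is fully revealing. As a result, Example~\ref{ex:lin} minimises the worst-case relative bias among all equilibria.

Third, communication deteriorates very slowly once linear equilibria cease to exist. For log-concave priors we determine the least information loss just above $\tau^2=1/4$, up to an absolute constant factor. It is positive, but smaller than every power of $\tau^2-1/4$.

Section~\ref{sec:lit} reviews earlier work and Section~\ref{sec:model} sets out the game. The results are in Section~\ref{sec:results}, followed by a short conclusion. The Appendix contains the proofs.

\section{Related literature}\label{sec:lit}

Forecasts that affect their own targets were studied by Grunberg and Modigliani (1954) and, for monetary policy, by Bernanke and Woodford (1997). More recent work on performative prediction includes Perdomo et al.\ (2020), Oesterheld et al.\ (2023) and Schmitt (2026). In these three papers the response to a prediction is a primitive. In LN, and here, it is derived from a Bayesian reading of the forecast.

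After a change of variable, the forecaster's payoff is that of the quadratic case of the conformity model of Bernheim (1994). Working with a bounded type space, Bernheim finds the threshold $1/4$ for full separation from a linear dynamical system, and uses the D1 refinement to select equilibria with a central pool. Orzach (2026) studies linear equilibria for this payoff with Gaussian types. The threshold, the dynamical system and the idea of a central pool are therefore not new. Our contribution is the sharp quantitative bounds over all equilibria. There is also a difference between the games. Our change of variable depends on the DM's beliefs, so a solution of the conformity model may assign the same forecast to states that it is meant to separate. Our constructions have to rule this out.

Interval equilibria go back to Crawford and Sobel (1982). Kartik, Ottaviani and Squintani (2007) and Kartik (2009) analyse separation and pooling when messages are costly and the sender's bias has a fixed direction. Our first step is the usual convexity argument for incentive compatibility (Rochet, 1987). Finally, exponentially large scales created by two real roots turning complex are familiar in physics (Brunet and Derrida, 1997; Kaplan et al., 2009). The same mechanism lies behind our third result.

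\section{The model}\label{sec:model}

\subsection{The forecasting environment}

We drop time subscripts and measure the state, the forecast and the outcome as deviations from the DM's target. The forecaster observes $\theta$ and reports $f\in\mathbb R$. The DM forms an expectation $m(f)$ of the state and takes the action $-x\,m(f)$. The outcome is
\[
y=\theta-x\,m(f)+\epsilon .
\]
The variables $\theta$, $x$ and $\epsilon$ are independent. The multiplier $x>0$ has mean $\mu$ and variance $\tau^2>0$, and $\epsilon$ has mean zero and variance $\sigma^2$. Throughout, $\theta$ has finite variance and a continuous, strictly positive density $p$ on $\mathbb R$.

Put $z(f)=f+\mu\,m(f)$. The forecaster minimises
\begin{equation}\label{eq:mse}
E[(y-f)^2\mid\theta]=[\theta-z(f)]^2+\tau^2m(f)^2+\sigma^2 .
\end{equation}
The first term is the squared bias and the second is the variance caused by policy.

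\subsection{Equilibrium}\label{sec:eq}

\begin{definition}
An equilibrium is a possibly randomised forecasting rule together with a Borel function $m:\mathbb R\to\mathbb R$, such that in every state the forecast minimises (\ref{eq:mse}) with probability one, and $m(f)=E(\theta|f)$ almost surely. It is fully revealing if $m(f)=\theta$ almost surely.
\end{definition}

To verify Example~\ref{ex:sign}, let $\bar m=E|\theta|$. The two reports give $z=m=\pm\bar m$. For other reports set $m(f)=-(\bar m+f)/\mu$ if $f\ge0$ and $m(f)=(\bar m-f)/\mu$ if $f<0$. These give $z\in\{-\bar m,\bar m\}$ and $|m|>\bar m$, so they are never optimal. Finally, $E(y|f)=(1-\mu)m(f)=f$.

\subsection{Discussion of the assumptions}

\paragraph{The prior} LN need no prior, because their equilibria reveal the state. We need one to compute beliefs when states are pooled. Where we also assume that $p$ is log-concave, we say so. That class contains the normal, logistic and Laplace densities, with any mean.

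\paragraph{Beliefs off the path} These are unrestricted, as in perfect Bayesian equilibrium. Our lower bounds therefore hold under any refinement. We do not claim that the equilibria attaining them survive refinements, or that their forecasts are monotone in the state.

\section{Analysis of the model}\label{sec:results}

\subsection{The bias-variance tradeoff in an arbitrary equilibrium}

Let $B(\theta)=E(y-f\mid\theta)$ be the conditional bias, and let $V(\theta)+\sigma^2$ be the minimum of (\ref{eq:mse}).

\begin{proposition}\label{prop:structure}
In every equilibrium there is a nondecreasing, right-continuous function $Z$ such that $z(f)=Z(\theta)$ for every optimal forecast at every continuity point $\theta$ of $Z$. Call a maximal nonempty open interval on which $Z$ is constant a pool. Then:
\begin{enumerate}[(a)]
\item $\sqrt V$ is $1$-Lipschitz. At continuity points of $Z$ we have $B(\theta)=\theta-Z(\theta)$ and $V'(\theta)=2B(\theta)$.
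\item Almost surely, $m(f)=\theta$ if $\theta$ is in no pool, and $m(f)=E(\theta\mid\theta\in J)$ if $\theta$ is in a pool $J$ with $0\notin J$. On a pool containing $0$, $|m(f)|$ is constant and $m(f)$ lies in the closure of the pool.
\item $B(\theta)\ne0$ for almost every $\theta$.
\end{enumerate}
\end{proposition}

At the countably many jumps of $Z$ we use the version $B=\theta-Z$. We call $B(\theta)/\theta$ the \emph{relative bias}. It is positive when the forecaster underpredicts in states above the target, or overpredicts in states below it.

\subsection{The least equilibrium bias}

Define
\begin{equation}\label{eq:beta}
\beta(\tau^2)=
\begin{cases}
\tfrac12\big(1-\sqrt{1-4\tau^2}\big) & \text{if } \tau^2\le 3/16,\\
3v-v^2-1 & \text{if } 3/16<\tau^2<1,\\
1 & \text{if } \tau^2\ge1,
\end{cases}
\end{equation}
where $v$ is the unique solution in $(\frac12,1)$ of $v^3(2-v)=\tau^2$. The function $\beta$ is continuous, and strictly increasing on $(0,1]$. Our main result is the following.

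\begin{proposition}\label{prop:main}
Let $\tau^2>0$ and $\beta=\beta(\tau^2)$.
\begin{enumerate}[(a)]
\item In every equilibrium,
\[
\limsup_{\theta\to\infty}\frac{B(\theta)}{\theta}\ge\beta
\quad\text{and}\quad
\limsup_{\theta\to-\infty}\frac{B(\theta)}{\theta}\ge\beta .
\]
\item For each $g\in(0,\beta)$ there is a constant $C>1$, depending only on $g$ and $\tau^2$, with the following property. In every equilibrium and for every $t>0$, each of the intervals $(t,Ct)$ and $(-Ct,-t)$ contains a set of positive measure on which $|B(\theta)|>g|\theta|$.
\item Let $p$ be log-concave. For all $\mu$ outside a countable set there is an equilibrium with
\[
\limsup_{|\theta|\to\infty}\left|\frac{B(\theta)}{\theta}\right|=\beta .
\]
\end{enumerate}
\end{proposition}

\paragraph{Remarks}
\begin{enumerate}
\item By part (c), neither (a) nor (b) holds with a larger constant in place of $\beta$. The constant depends neither on $\mu$ nor on the prior. Log-concavity is used only for $3/16<\tau^2<1$.

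\item On the middle branch, $\tau^2-\beta(1-\beta)=(2-v)(2v-1)^2>0$. Since $\beta(1/4)\approx0.362<1/2$, it follows that $\beta<\lambda$ for $3/16<\tau^2\le1/4$. At $\tau^2=1/4$ the linear equilibrium has relative bias $0.5$. At $\tau^2=1/2$, where no linear equilibrium exists, $\beta\approx0.663$.

\item On the middle branch the bound is attained by pools whose endpoints grow asymptotically by the factor $v/(1-v)$. With a thin-tailed prior, the DM's expectation is close to the end of the pool nearest the target. Pooling thus restrains her action, which is otherwise achieved by biasing the forecast.
\end{enumerate}

\subsection{The statistical properties of forecasts near the target}

Call an equilibrium \emph{responsive} if no pool has the target in its closure. Every fully revealing equilibrium is responsive. For $r\ne0$ let $A_r$ be the event $0<m(f)/r\le1$, which depends only on the forecast, and let
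\[
\bar B(r)=\frac{E(y-f\mid A_r)}{E(\theta\mid A_r)} .
\]

\begin{proposition}\label{prop:local}
A responsive equilibrium can exist only if $\tau^2\le1/4$. In that case:
\begin{enumerate}[(a)]
\item In every responsive equilibrium, all limit points of $\bar B(r)$ as $r\to0$ lie in $[\lambda,1-\lambda]$.
\item In every fully revealing equilibrium, $\lambda\le B(\theta)/\theta\le1-\lambda$ for all $\theta\ne0$.
\end{enumerate}
\end{proposition}

The two linear equilibria attain the two bounds. Since $E(y|f)=(1-\mu)m(f)$, we also have
\[
\frac{E(y\mid A_r)}{E(f\mid A_r)}=\frac{1-\mu}{1-\mu-\bar B(r)}
\]
whenever the denominator is nonzero. This is LN's MZ slope with $\bar B(r)$ in place of $\lambda$. In particular, $E(y|f)=f$ fails in every responsive equilibrium. Example~\ref{ex:sign} shows that responsiveness cannot be dropped from this statement.

\begin{example}
Let $\tau^2<1/4$ and $\mu\notin[\lambda,1-\lambda]$. For $s\ge0$, in the state $\theta=\pm(s^\lambda+s^{1-\lambda})$ report
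\[
f=\pm\big[(1-\lambda-\mu)s^\lambda+(\lambda-\mu)s^{1-\lambda}\big].
\]
This rule is a bijection of $\mathbb R$, and $Z=f+\mu\theta$ is increasing with $(\theta-Z)Z'=\tau^2\theta$. The loss in state $\theta$ from imitating state $t$ therefore has derivative $2Z'(t)(t-\theta)$, so the rule is a fully revealing equilibrium. Its relative bias takes every value in $(\lambda,1-\lambda)$.
\end{example}

\begin{corollary}\label{cor:minimax}
In every equilibrium, the essential supremum of $|B(\theta)/\theta|$ over any neighbourhood of the target is at least $\lambda$ if $\tau^2\le1/4$, and at least $1$ if $\tau^2>1/4$.
\end{corollary}

Example~\ref{ex:lin} attains the first bound on the whole line, so it has the least worst-case relative bias of all equilibria. If $E\theta=0$, the constant forecast $f=0$, supported by $m(f)=-f/\mu$, attains the second.

\subsection{Informative forecasts under high policy uncertainty}

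The \emph{information loss} of an equilibrium is $\Delta=E[(\theta-m(f))^2]$. Under the microfoundation in LN's Appendix A, the DM's expected loss is $\sigma^2+(1-\mu)E\theta^2+\mu\Delta$, so she ranks equilibria by $\Delta$. Let $\Delta^*$ be the infimum of $\Delta$ over all equilibria. For $\tau^2>1/4$ put
\[
L=\frac{\pi}{\sqrt{4\tau^2-1}} .
\]

\begin{proposition}\label{prop:info}
Let $\tau^2>1/4$ and $\mu>0$.
\begin{enumerate}[(a)]
\item Equilibria exist, and $\Delta^*>0$.
\item Let $p$ be log-concave and let $R=\max\{|\theta|:p(\theta)\ge p(0)e^{-L}\}$. There are absolute constants $0<c_1<c_2$ such that, for $\tau^2$ close enough to $1/4$ (depending only on $p$),
\[
c_1\,p(0)R^3e^{-3L}\le\Delta^*\le c_2\,p(0)R^3e^{-3L}.
\]
The upper bound is achieved with finitely many forecast values.
\item Along any sequence of equilibria with $\tau^2\downarrow1/4$ and $\Delta\to0$, we have $B(\theta)\to\theta/2$ for every $\theta$.
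\end{enumerate}
\end{proposition}

For a normal prior $R$ is of order $\sqrt L$, which gives the rate in the abstract. The reason for the rate is that a central pool of width $\ell$ can support almost exact communication out to a distance of order $\ell e^{L}$, and no further. Reaching the tails of the prior requires $\ell$ of order $Re^{-L}$, and such a pool costs about $p(0)\ell^3$. Part (c) says that LN's bias formula at $\tau^2=1/4$ remains approximately right just above the threshold, in every equilibrium that loses little information.

\section{Conclusion}

Feedback with an uncertain policy response produces conditional bias in every equilibrium, whereas a coarse equilibrium forecast can pass the MZ test. The linear formula of LN is the exact lower bound on worst-case relative bias for $\tau^2\le1/4$, and on relative bias in extreme states for $\tau^2\le3/16$. Beyond $3/16$ the latter bound is given by (\ref{eq:beta}). We leave open the leading constant in Proposition~\ref{prop:info}(b), and whether the bounds can be attained under restrictions on beliefs off the path.

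\section*{References}
\begin{small}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Bernanke, B. and M. Woodford (1997): ``Inflation Forecasts and Monetary Policy,'' \emph{Journal of Money, Credit and Banking}, 29, 653--684.
\item Bernheim, B. D. (1994): ``A Theory of Conformity,'' \emph{Journal of Political Economy}, 102, 841--877.
\item Brunet, E. and B. Derrida (1997): ``Shift in the Velocity of a Front due to a Cutoff,'' \emph{Physical Review E}, 56, 2597--2604.
\item Crawford, V. and J. Sobel (1982): ``Strategic Information Transmission,'' \emph{Econometrica}, 50, 1431--1451.
\item Grunberg, E. and F. Modigliani (1954): ``The Predictability of Social Events,'' \emph{Journal of Political Economy}, 62, 465--478.
\item Kaplan, D., J.-W. Lee, D. Son and M. Stephanov (2009): ``Conformality Lost,'' \emph{Physical Review D}, 80, 125005.
\item Kartik, N. (2009): ``Strategic Communication with Lying Costs,'' \emph{Review of Economic Studies}, 76, 1359--1395.
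\item Kartik, N., M. Ottaviani and F. Squintani (2007): ``Credulity, Lies, and Costly Talk,'' \emph{Journal of Economic Theory}, 134, 93--116.
\item Lieli, R. P. and A. Nieto-Barthaburu (2023): ``Forecasting with Feedback,'' arXiv:2308.15062. Results are numbered as in the 2026 version.
\item Oesterheld, C., J. Treutlein, E. Cooper and R. Hudson (2023): ``Incentivizing Honest Performative Predictions with Proper Scoring Rules,'' \emph{Proceedings of UAI}.
\item Orzach, R. (2026): ``Conformity Concerns: A Dynamic Perspective,'' working paper, Boston University.
\item Perdomo, J., T. Zrnic, C. Mendler-D\"unner and M. Hardt (2020): ``Performative Prediction,'' \emph{Proceedings of ICML}.
\item Rochet, J.-C. (1987): ``A Necessary and Sufficient Condition for Rationalizability in a Quasi-linear Context,'' \emph{Journal of Mathematical Economics}, 16, 191--200.
\item Schmitt, M. (2026): ``Algometrics: Forecasting Under Algorithmic Feedback,'' arXiv:2605.23978.
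\end{list}
\end{small}

\appendix
\numberwithin{equation}{section}
\numberwithin{lemma}{section}

\section*{Appendix}

We write $k=\tau^2$. The multiplier plays no further role, and $x$ is reused as an ordinary variable. Reflection about the target maps equilibria to equilibria for the reflected prior, so we usually argue for positive states only.

\section{The structure and construction of equilibria}

\subsection*{Proof of Proposition~\ref{prop:structure}}

The number $\sqrt{V(\theta)}$ is the distance from $(\theta,0)$ to the set of points $(z(f),\tau m(f))$, so it is $1$-Lipschitz in $\theta$. The function
\[
\theta^2-V(\theta)=\sup_f\,\{2\theta z(f)-z(f)^2-k\,m(f)^2\}
\]
is finite and convex. Let $2Z$ be its right derivative. If $f$ is optimal at $\theta$, then $2z(f)$ is a subgradient there. Hence $z(f)=Z(\theta)$ at continuity points of $Z$, and (a) follows.

Define $M\ge0$ by
\begin{equation}\label{eq:VM}
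V=B^2+kM^2 .
\end{equation}
At continuity points of $Z$, every optimal forecast has $|m(f)|=M(\theta)$. On a pool we have $B'=1$ and $V'=2B$, so $M$ is constant.

Almost surely $Z(\theta)=z(f)$. For each pool $J$, the event $\{\theta\in J\}$ is therefore determined by $f$ up to a null set. On that event $m(f)$ lies in the closure of $J$ and has mean $E(\theta\mid\theta\in J)$. If $0\notin J$, then $m(f)$ has one sign and constant modulus, so it equals this mean. Outside the pools and their countably many endpoints, $\theta$ is recovered from $z(f)$ by the generalised inverse of $Z$. Thus $m(f)=\theta$ there, which proves (b).

The bias vanishes at most once in each pool. Let $S$ be the set of its zeros outside the pools. Almost everywhere on $S$ we have $V=k\theta^2$. Two locally Lipschitz functions have equal derivatives almost everywhere on the set where they agree. Hence $0=2B=V'=2k\theta$ almost everywhere on $S$, so $S$ is null. \eprf

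\subsection*{Three consequences}

Call a state that lies in no pool a \emph{cutpoint}. The cutpoints form a closed set. Put $G(\theta)=V(\theta)/\theta^2$. At almost every cutpoint $t>0$ we have $M(t)=t$, and so
\begin{equation}\label{eq:cut}
tG'(t)=-2(\zeta^2-\zeta+k),\qquad \zeta=Z(t)/t .
\end{equation}
Next, let $(a,b)$ be a pool with $0<a<b<\infty$, on which $Z=z$ and the mean of the state is $m$. On $[a,b]$ we have $G(\theta)=1-2z/\theta+(z^2+km^2)/\theta^2$. Therefore
\begin{equation}\label{eq:pool}
G(b)-G(a)=-\Big(\frac1{a^2}-\frac1{b^2}\Big)\Big(z^2-\frac{2ab}{a+b}\,z+km^2\Big).
\end{equation}
Finally, for continuity points $\theta<\theta'$ of $Z$,
\begin{equation}\label{eq:RP}
M(\theta)<M(\theta')\quad\Longrightarrow\quad Z(\theta)<\theta' .
\end{equation}
Indeed, optimality at $\theta'$ then requires $|\theta'-Z(\theta')|<|\theta'-Z(\theta)|$, which is impossible if $\theta'\le Z(\theta)\le Z(\theta')$.

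\subsection*{Interval equilibria}

\begin{lemma}\label{lem:build}
Let $(J_i)$ be a locally finite partition of $\mathbb R$ into nondegenerate intervals, numbered consecutively from left to right. Let $m_i=E(\theta\mid\theta\in J_i)$ and suppose $m_0=0$. Let $(z_i)$ be strictly increasing, and suppose that the functions $V_i(\theta)=(\theta-z_i)^2+km_i^2$ of adjacent intervals agree at their common endpoint. If the numbers $f_i=z_i-\mu m_i$ are distinct, then reporting $f_i$ on $J_i$ is an equilibrium, and $Z=z_i$ in the interior of $J_i$.
\end{lemma}

\noindent\emph{Proof.} Set $m(f_i)=m_i$, and $m(f)=(z_0-f)/\mu$ for all other $f$. Any other report gives $z(f)=z_0$, so it is no better than $f_0$. The difference $V_{i+1}-V_i$ is affine and decreasing, and it vanishes at the common endpoint. Hence $V_i=\min_jV_j$ on $J_i$. \eprf

The $m_i$ are distinct. For given $(J_i)$ and $(z_i)$, the $f_i$ are therefore distinct for all $\mu$ outside a countable set.

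We shall build partitions outwards from $J_0$, writing $V=V_i$ on $J_i$. At a new endpoint $t>0$, agreement means
\begin{equation}\label{eq:step}
(t-z_{i+1})^2=V(t)-km_{i+1}^2=(t-z_i)^2-k(m_{i+1}^2-m_i^2).
\end{equation}
If $z_i<t$, every real solution $z_{i+1}$ exceeds $z_i$, because $m_{i+1}>m_i\ge0$.

\begin{lemma}\label{lem:exist}
For all $k>0$ and $\mu>0$ there is an equilibrium with at most two forecast values.
\end{lemma}

\noindent\emph{Proof.} If $E\theta=0$, take $J_0=\mathbb R$ and $z_0=0$. Otherwise we may assume $E\theta>0$. Let $\bar b>0$ solve $E(\theta\mid\theta<\bar b)=0$, and split the line at $\bar b$. For very negative $z_0$ put $z_1=\bar b-\sqrt{(\bar b-z_0)^2-km_1^2}$. As $z_0\to-\infty$ we have $z_1-z_0\to0$, so eventually $f_1\ne f_0$. Lemma~\ref{lem:build} applies. \eprf

\section{Proofs of the main results}

\subsection*{Proof of Proposition~\ref{prop:main}}

Let $K:(0,1)\to(0,1)$ be the inverse of $\beta$. Thus $K(g)=g(1-g)$ for $g\le1/4$. For $g\ge1/4$ we have $K(g)=v^3(2-v)$, where $v\in[\frac12,1)$ solves $1-g=(1-v)(2-v)$.

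\begin{lemma}\label{lem:ineq}
If $0<g<1$, $r\ge1$ and $\zeta\ge(1-g)r$, then $\zeta^2-2\zeta r/(1+r)\ge-K(g)$.
\end{lemma}

\noindent\emph{Proof.} For every $v$,
\[
v^2+(1-v)^2r-\frac r{1+r}=\frac{(v-(1-v)r)^2}{1+r}\ge0 .
\]
Put $\xi=1-g$. Using $r\le\zeta/\xi$ we get
\[
\zeta^2-\frac{2\zeta r}{1+r}\ge\Big(1-\frac{2(1-v)^2}{\xi}\Big)\zeta^2-2v^2\zeta .
\]
If $g\ge1/4$, choose $v$ as in the definition of $K$. The right side becomes $\frac{v}{2-v}\zeta^2-2v^2\zeta$, whose minimum is $-v^3(2-v)$. If $g<1/4$, choose $v=1/2$. The right side is then convex in $\zeta$, with derivative $2\xi-3/2>0$ at $\zeta=\xi$. Since $\zeta\ge\xi$, it is at least its value at $\xi$, which is $\xi^2-\xi=-K(g)$. \eprf

\begin{lemma}\label{lem:window}
Let $0<g<\beta$ and $\gamma=k-K(g)$, so that $\gamma>0$. Suppose that $s>0$ is a cutpoint and that $B(\theta)\le g\theta$ almost everywhere on $(s,t)$. Then
\[
t/s\le\rho\exp\big(\rho\,G(s)/\gamma\big),\qquad\text{where }\rho=\frac{1+\sqrt{G(s)}}{1-g}.
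\]
\end{lemma}

\noindent\emph{Proof.} A pool $(a,b)\subset(s,t)$ has $z\ge(1-g)b$ and $m\ge a$. Apply Lemma~\ref{lem:ineq} to (\ref{eq:pool}) with $r=b/a$ and $\zeta=z/a$, and to (\ref{eq:cut}) with $r=1$. This gives
\begin{equation}\label{eq:drop}
G(b)-G(a)\le-\gamma(1-a^2/b^2)\qquad\text{and}\qquad\theta G'(\theta)\le-2\gamma ,
\end{equation}
the latter at almost every cutpoint in $(s,t)$. As $G$ is absolutely continuous on $[s,t]$, it follows that $G(a)\le G(s)$ at every cutpoint $a\in[s,t]$.

For a pool $(a,b)$ with $s\le a<t$ we thus have
\[
(1-g)\min(b,t)\le z\le a+\sqrt{V(a)}\le(1+\sqrt{G(s)})\,a ,
\]
so $\min(b,t)\le\rho a$. Let $t'$ be the last cutpoint in $[s,t]$. Then $t\le\rho t'$. Every pool in $(s,t')$ satisfies $1-a^2/b^2\ge1-a/b\ge\rho^{-1}\log(b/a)$. Summing and integrating (\ref{eq:drop}) gives $G(s)\ge G(s)-G(t')\ge(\gamma/\rho)\log(t'/s)$. \eprf

\paragraph{Part (a)} Suppose that $B(\theta)\le g\theta$ for all large $\theta$, with $0<g<\beta$. On a pool unbounded above, $B(\theta)/\theta\to1>g$, so there is no such pool. Hence there are arbitrarily large cutpoints $s$. Letting $t\to\infty$ contradicts Lemma~\ref{lem:window}.

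\paragraph{Part (b)} Suppose that $|B(\theta)|\le g\theta$ almost everywhere on $(t_0,t_1)$, where $t_0>0$. We bound $t_1/t_0$. Put $r_0=(1+g)/(1-g)$; we may assume $t_1>r_0^2t_0$. If $Z$ is constant on $(a,b)\subset(t_0,t_1)$, then $(1-g)b\le Z\le(1+g)a$, so $b\le r_0a$. Hence there is a cutpoint $s\in[t_0,r_0t_0]$. For the same reason $M(\theta)\le r_0\theta$ for almost all $\theta$ slightly above $s$. By (\ref{eq:VM}) and continuity, $G(s)\le g^2+kr_0^2$. Lemma~\ref{lem:window} now bounds $t_1/s$, and hence $t_1/t_0$, in terms of $g$ and $k$.

\paragraph{Part (c)} For $k\le3/16$ use Example~\ref{ex:lin}. For $k\ge1$ use Lemma~\ref{lem:exist}, where $Z$ is bounded and so $B(\theta)/\theta\to1$.

Now let $k=v^3(2-v)$ with $\frac12<v<1$. Write $m(a,b)=E(\theta\mid a<\theta<b)$. Since $-\log p$ is convex, its slope is bounded below by a positive constant far to the right. Comparison with an exponential distribution gives a constant $c_0$ such that
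\begin{equation}\label{eq:mrl}
a\le m(a,b)\le a+c_0\qquad\text{for all large }a\text{ and all }b>a .
\end{equation}
Put
\[
\delta=2v(1-v)(2-v),\qquad r^*=\frac v{1-v}>1,\qquad h(r)=\delta r-\frac{\delta^2(1+r)^2}4 .
\]
Direct calculation gives $h(r^*)=k$, $h'(r^*)=\delta(1-v)^2>0$ and $1-\delta=k+(1-v)^4\in(k,1)$. We build the partition in three steps, none of which involves $\mu$.

\emph{Step 1: the centre.} We may assume $E\theta\ge0$. If $E\theta=0$, take $J_0=(-a,b)$ with mean zero and $a,b$ large, and set $z_0=0$. Then $G=1$ at both ends.

If $E\theta>0$, let $\bar b$ be as in Lemma~\ref{lem:exist} and fix $z_0<-\tau E(\theta\mid\theta>\bar b)$. Take $J_0=(-a,b)$ with mean zero and $a$ large, so that $0<b<\bar b$. Add $J_1=(b,t)$ with $t$ large and $z_1=b-\sqrt{(b-z_0)^2-km_1^2}$, which is real by the choice of $z_0$. The numbers $z_1$ and $m_1$ stay bounded, so $G(-a)\to1$ and $G(t)\to1$ as $a,t\to\infty$.

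In both cases we reach, on each side, an arbitrarily distant endpoint at which $G>(1+k)/2$ and which lies beyond the last $z_i$. We continue on the right, from the endpoint $t$. The left side is treated in the same way.

\emph{Step 2: one transitional interval.} For $b>t$ let $\hat z(b)=t+\sqrt{V(t)-k\,m(t,b)^2}$. By (\ref{eq:mrl}), for large $t$ this is real and bounded away from $t$. It is continuous and decreasing in $b$, so $\hat z(b_0)=b_0$ for some $b_0>t$. The ratio
\[
\frac{(b-\hat z(b))^2+k\,m(t,b)^2}{b^2}
\]
is below $k$ at $b_0$ and tends to $1$ as $b\to\infty$. It therefore equals $1-\delta$ at some $b>b_0$. Add the interval $(t,b)$ with the value $\hat z(b)<b$. At the new endpoint $G=1-\delta$.

\emph{Step 3: the tail.} By (\ref{eq:mrl}), $h'(r^*)>0$ and the intermediate value theorem, for every large $a$ there is $b=b(a)$ with
\[
a^2h(b/a)=k\,m(a,b)^2,\qquad\text{and}\qquad b(a)/a\to r^*\text{ as }a\to\infty .
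\]
Put $z=\delta(a+b)/2$. Then $k\,m(a,b)^2=\delta ab-z^2$, and so
\[
(a-z)^2+k\,m(a,b)^2=(1-\delta)a^2,\qquad (b-z)^2+k\,m(a,b)^2=(1-\delta)b^2 .
\]
Starting from the endpoint of Step 2, we can therefore iterate $a\mapsto b(a)$, keeping $G=1-\delta$ at every endpoint. The endpoints tend to infinity. The $z_i$ increase, by the remark after (\ref{eq:step}) and the formula for $z$.

Lemma~\ref{lem:build} gives an equilibrium for all $\mu$ outside a countable set. On a tail interval $B(\theta)/\theta$ increases from $1-z/a$ to $1-z/b$. These two numbers tend to $(1-v)^2>0$ and to $1-(1-v)(2-v)=\beta$, respectively. \eprf

\subsection*{Proof of Proposition~\ref{prop:local}}

\emph{Step 1: the loss at the target.} In a responsive equilibrium, cutpoints accumulate at $0$ from both sides. By Proposition~\ref{prop:structure}(b), on $(0,\infty)$ the function $M$ agrees almost everywhere with a positive nondecreasing function that tends to $0$ at $0$. Applying (\ref{eq:RP}) with arbitrarily small $\theta'$ gives $Z(0+)\le0$. Symmetrically $Z(0-)\ge0$, so both limits are zero. By (\ref{eq:VM}), $V(0)=0$. Hence $0\le G\le1$ and $|B(\theta)|\le|\theta|$, and $Z\ge0$ on $(0,\infty)$.

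\emph{Step 2: one pool.} For a pool $(a,b)$ with $0<a<b<\infty$ put
\[
c=\frac{a+b}2,\quad h=\frac{b-a}{a+b},\quad\zeta=\frac zc,\quad\kappa=\frac{km^2}{c^2},\quad Q=\zeta^2-\zeta+\kappa+\zeta h^2 .
\]
Since $p$ is continuous and positive at $0$, $\kappa\to k$ uniformly as $b\to0$. Expanding the squares gives
\begin{equation}\label{eq:Q}
G(a)=1-\zeta+Qc^2/a^2,\qquad G(b)=1-\zeta+Qc^2/b^2 .
\end{equation}
Also $c^2(a^{-2}-b^{-2})=4h/(1-h^2)^2\ge2\log(b/a)$. Thus $Q>\gamma>0$ implies $G(b)-G(a)\le-2\gamma\log(b/a)$.

Almost every cutpoint $t$ can be treated as a degenerate pool with $a=b=m=t$. Then (\ref{eq:Q}) still holds, and $tG'(t)=-2Q$ by (\ref{eq:cut}).

Fix $\eta>0$. Let $I=[\lambda-\eta,1-\lambda+\eta]$ if $k\le1/4$, and $I=\emptyset$ otherwise. We claim that for some $\gamma>0$, depending only on $k$ and $\eta$,
\begin{equation}\label{eq:claim}
Q\le\gamma\ \text{ and }\ |\kappa-k|\le\gamma\quad\Longrightarrow\quad G(a),G(b)\in I .
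\end{equation}
The hypotheses give $\zeta^2-\zeta+k\le2\gamma$. For small $\gamma$ this is impossible if $k>1/4$. If $k\le1/4$, it places $\zeta$ within $o(1)$ of $[\lambda,1-\lambda]$ as $\gamma\to0$. Since $\kappa c^2\le V(a)\le a^2$, (\ref{eq:Q}) bounds $G(a)$ and $G(b)$ above by $1-\zeta+\gamma/\kappa\le1-\lambda+o(1)$. Minimising $1-2z/\theta+(z^2+km^2)/\theta^2$ over $1/\theta$ bounds them below by
\[
\frac{\kappa}{\zeta^2+\kappa}\ge\frac{k}{(1-\lambda)^2+k}-o(1)=\lambda-o(1),
\]
where we used $k=\lambda(1-\lambda)$. This proves (\ref{eq:claim}).

\emph{Step 3: all small scales.} Choose a cutpoint $t_0>0$ such that $|\kappa-k|\le\gamma$ for all pools in $(0,t_0)$. For $s\le\log t_0$ let $\hat G(s)=G(e^s)$ when $e^s$ is a cutpoint, and interpolate linearly in between. The function $\hat G$ takes values in $[0,1]$, and it is Lipschitz because $|\theta G'(\theta)|\le4$. By Step 2, $\hat G'\le-2\gamma$ almost everywhere on the set where $\hat G\notin I$.

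If $I$ is empty, this contradicts boundedness. Hence $k\le1/4$. A value of $\hat G$ above $I$ would force $\hat G\to\infty$ as $s\to-\infty$, so none occurs. A value below $I$ at $s$ forces $\hat G$ to fall at rate at least $2\gamma$ up to $\log t_0$, so that $\log t_0-s\le1/(2\gamma)$. Therefore
\begin{equation}\label{eq:band}
G(t)\in I\quad\text{for all cutpoints }t\in(0,t_0e^{-1/(2\gamma)}) .
\end{equation}

\emph{Step 4: conclusion.} For small $r>0$, the event $A_r$ is almost surely $\{0<\theta<t\}$ for a cutpoint $t$, and $t\to0$ as $r\to0$. Using $V'=2B$, $V(0)=0$ and $|B|\le|\theta|$,
\[
\bar B(r)=\frac{\int_0^tB(\theta)p(\theta)\,d\theta}{\int_0^t\theta p(\theta)\,d\theta}
=\frac{p(0)V(t)/2+o(t^2)}{p(0)t^2/2+o(t^2)}=G(t)+o(1).
\]
As $\eta$ is arbitrary, (a) follows from (\ref{eq:band}).

A fully revealing equilibrium has no pools, since $m(f)$ takes at most two values on a pool. So $t_0$ can be taken arbitrarily large, and $\lambda\le G\le1-\lambda$ on $(0,\infty)$. Since $G=(B/\theta)^2+k$, this says $\lambda\le|B/\theta|\le1-\lambda$. Letting $\theta'\downarrow\theta$ in (\ref{eq:RP}) gives $B\ge0$. These inequalities hold almost everywhere, and hence everywhere by right-continuity. \eprf

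\subsection*{Proof of Corollary~\ref{cor:minimax}}

If the equilibrium is not responsive, then $B(\theta)=\theta-z$ on an interval adjacent to $0$. There $|B(\theta)/\theta|$ tends to $1$ or to $\infty$ as $\theta\to0$. If it is responsive, then $k\le1/4$. For small $r$ the essential supremum is at least $\bar B(r)$, and Proposition~\ref{prop:local}(a) applies. \eprf

\subsection*{Proof of Proposition~\ref{prop:info}}

\paragraph{Comparison functions} Let $\kappa>1/4$, $\omega=\sqrt{\kappa-1/4}$ and $d>0$. The function $x(s)=d\,e^{s/2}\sin(\omega s)/\omega$ solves $x''=x'-\kappa x$. It increases on $[0,s^*]$, where $s^*=(\pi-\arctan2\omega)/\omega$. At $s^*$ its derivative vanishes and its value is $d\,\Phi$, where
\[
\Phi=\Phi(\kappa)=\kappa^{-1/2}e^{s^*/2}.
\]
We have $\Phi\le2e^{\pi/(2\omega)}$, and $\Phi\,e^{-\pi/(2\omega)}\to2/e$ as $\kappa\downarrow1/4$.

Define $W_d$ on $[0,d\Phi]$ by $W_d(x(s))=x'(s)^2+\kappa x(s)^2$. Then
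\[
W_d(0)=d^2,\qquad W_d'=2\sqrt{W_d-\kappa x^2},\qquad W_d(d\Phi)=\kappa(d\Phi)^2 .
\]
For $x>0$ we can write $W_d(x)=(w^2+\kappa)x^2$, where $w=x'/x=\frac12+\omega\cot\omega s\ge0$. As $w$ is a decreasing function of $x/d$, $W_d(x)$ increases with $d$. We need two bounds on $w$. First,
\begin{equation}\label{eq:wup}
w\le\tfrac12+1/s\qquad\text{and}\qquad x/d\le se^{s/2}.
\end{equation}
Second, $(\log x)'=w$ and $w'=-(w^2-w+\kappa)$. So whenever $w<1/2$,
\begin{equation}\label{eq:wlow}
\log\frac{d\Phi}{x}=\int_0^w\frac{u\,du}{u^2-u+\kappa}\le\int_0^w\frac{u\,du}{(\frac12-u)^2}.
\end{equation}
The last integral is at most $1/2<\log2$ for $w\le1/4$. Hence $w>1/4$ if $x\le d\Phi/2$. Moreover $\liminf w\ge1/2$ as $x/(d\Phi)\to0$, uniformly in $\kappa$.

\begin{lemma}\label{lem:reach}
Let $W$ be Lipschitz on $[0,X]$, with $W\ge\kappa x^2$ and $W'\le2\sqrt{W-\kappa x^2}$ almost everywhere. If $W(x_0)\le W_d(x_0)$ for some $x_0\in[0,\min(X,d\Phi))$, then $X\le d\Phi$ and $W\le W_d$ on $[x_0,X]$.
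\end{lemma}

\noindent\emph{Proof.} Let $D\ge d$, so that $W(x_0)\le W_D(x_0)$. Where $W>W_D$ and $x<D\Phi$, we have
\[
(W-W_D)'\le\frac{W-W_D}{\sqrt{W_D-\kappa x^2}} .
\]
The denominator is bounded away from zero on compact subsets of $[0,D\Phi)$. By Gronwall's inequality and continuity, $W\le W_D$ on $[x_0,\min(X,D\Phi)]$. If $X>d\Phi$, evaluating at $x=D\Phi$ for each $D\in[d,X/\Phi]$ gives $W=\kappa x^2$ on $[d\Phi,X]$. Then $W'>0$ there, while the differential inequality gives $W'\le0$. \eprf

\paragraph{Two facts about pools} Suppose that a pool contains an interval of length $\ell$ on which $p\ge p_0$. On the pool $m(f)$ takes at most two values, and the states within $u$ of these values have measure at most $4u$. Hence
\begin{equation}\label{eq:cube}
\Delta\ge p_0\int_0^{\ell/4}2u(\ell-4u)\,du=p_0\ell^3/48 .
\end{equation}

Next, suppose that all pools meeting $[-r,r]$ have length at most $\ell$, where $0<2\ell<r$. Then $|M(\theta)-|\theta||\le\ell$ almost everywhere on $[-r,r]$. Use (\ref{eq:RP}) with $\theta'>\theta+2\ell$, and let $\theta\downarrow0$ and $\theta'\downarrow2\ell$. This gives $Z(0+)\le2\ell$. Symmetrically $Z(0-)\ge-2\ell$. Thus $V(0)\le(4+k)\ell^2$, and
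\begin{equation}\label{eq:centre}
\sqrt{V(\ell)}\le(3+\tau)\ell .
\end{equation}
Put $W(x)=V(x+\ell)$. By (\ref{eq:VM}) and $V'=2B$, this function satisfies the first sentence of Lemma~\ref{lem:reach} on any interval $[0,X]$ where $kM(x+\ell)^2\ge\kappa x^2$ almost everywhere. In particular it does so for $\kappa=k$ and $X=r-\ell$.

\paragraph{Part (a)} Existence is Lemma~\ref{lem:exist}. If all pools meeting $[-1,1]$ have length at most $\ell<1/2$, then (\ref{eq:centre}) and Lemma~\ref{lem:reach} give $1-\ell\le(3+\tau)\ell\,\Phi(k)$. This fails for some $\ell_0\in(0,1/2)$ depending only on $k$. So every equilibrium has a pool that meets $[-1,1]$ and is longer than $\ell_0$. By (\ref{eq:cube}), $\Delta\ge\ell_0^3\min_{[-2,2]}p/48$.

\paragraph{Part (b), lower bound} All limits are taken as $k\downarrow1/4$, that is, as $L\to\infty$. Since $p$ is positive and log-concave, $R\to\infty$ and $R=O(L)$. After a reflection we may assume $p(R)=p(0)e^{-L}$, so that $p\ge p(0)e^{-L}$ on $[0,R]$. Fix $r>0$ with $p\ge p(0)/2$ on $[-2r,2r]$.

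It suffices to consider equilibria with $\Delta\le p(0)R^3e^{-3L}$. Put
\[
\ell=(96\Delta/p(0))^{1/3}>0,\qquad \ell'=4Re^{-2L/3}.
\]
Both tend to zero. By (\ref{eq:cube}), every pool meeting $[-r,r]$ has length at most $\ell$, and every pool meets $[0,R]$ in length at most $\ell'$. So, almost everywhere, $M(\theta)\ge\theta-\ell$ on $[\ell,r]$ and $M(\theta)\ge\theta-\ell'$ on $[r,R]$. Therefore $M(\theta)\ge(1-\ell'/r)(\theta-\ell)$ on $[\ell,R]$.

Apply Lemma~\ref{lem:reach} with $\kappa=k(1-\ell'/r)^2$, $X=R-\ell$, $x_0=0$ and $d=4\ell$, as (\ref{eq:centre}) allows. Here $4\kappa-1=\pi^2/L^2-O(Le^{-2L/3})$, so $\kappa>1/4$ and $\pi/\sqrt{4\kappa-1}=L+o(1)$. We obtain $R-\ell\le8\ell e^{L+o(1)}$. Hence $\ell\ge Re^{-L}/9$ for large $L$, which is the lower bound with $c_1=1/(96\cdot9^3)$.

\paragraph{Part (b), upper bound} Take $\kappa=k\le1/3$, with $L$ so large that $\Phi\ge e^L/2$. Put $d=16Re^{-L}$ and $T=3R$. Choose $\ell\in(0,d]$ with $\ell^2\le p(0)d^3$. For large $L$ we have $T+\ell\le4R\le d\Phi/2$.

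\emph{The partition.} Let $J_0=(-a,b)$, where $b=200d$ and $a$ makes the conditional mean zero. As $d\to0$ we have $a/b\to1$, so we may assume $150d\le a\le250d$. Choose $b=t_1<\dots<t_n=T$ with gaps at most $\ell$. Let $J_i=(t_i,t_{i+1})$ for $1\le i<n$, and $J_n=(T,\infty)$. Partition the left side in the same way.

Since $p(\pm R)\le p(0)e^{-L}$, the convex function $-\log p$ grows at rate at least $L/R$ beyond $\pm R$. Hence $m_n\le T+R/L$, and $p(T+u)\le p(0)e^{-3L}e^{-Lu/R}$ for $u\ge0$. The same holds on the left. The information loss of the partition is therefore at most
\[
\int_{-a}^b\theta^2p(\theta)\,d\theta+\ell^2+4p(0)e^{-3L}(R/L)^3\le c_2\,p(0)R^3e^{-3L}
\]
for large $L$, with an absolute constant $c_2$.

\emph{Incentives.} Take any $z_0\in(-d,d)$ and define $z_i=t_i-\sqrt{V(t_i)-km_i^2}$ recursively. We show that the radicands are positive by proving
\begin{equation}\label{eq:above}
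V(\theta)>W_d(\theta+\ell)\qquad\text{on }[b,T].
\end{equation}
At $x=b+\ell$ we have $x/d\ge150>6e^3$. By (\ref{eq:wup}), $s>6$ and $w\le2/3$. Hence
\[
W_d(b+\ell)\le\tfrac79(b+d)^2<(b-d)^2\le V(b).
\]
Suppose that (\ref{eq:above}) holds at $t_i$, with $i<n$. Since $m_i\le t_i+\ell$, the $i$th radicand is positive. On $J_i$, as long as (\ref{eq:above}) holds,
\[
V'(\theta)=2\sqrt{V(\theta)-km_i^2}\ge2\sqrt{W_d(\theta+\ell)-k(\theta+\ell)^2}=W_d'(\theta+\ell).
\]
So the gap in (\ref{eq:above}) cannot shrink, and (\ref{eq:above}) holds up to $t_{i+1}$. At $T$, (\ref{eq:above}) and (\ref{eq:wlow}) give $V(T)>(k+\frac1{16})T^2$. For large $L$ this exceeds $km_n^2$. The same argument applies on the left, since $a\ge150d$. The $z_i$ increase by the remark after (\ref{eq:step}).

\emph{Distinct forecasts.} By (\ref{eq:step}), for $i\ge1$ we have $z_i=\psi_i(z_{i-1})$, where $\psi_i(z)=t_i-\sqrt{(t_i-z)^2-e_i}$ and $e_i>0$ does not depend on $z_0$. On the relevant range $\psi_i$ is strictly convex and $\psi_i'>1$. So for $0\le i<j$, the difference $z_j-z_i$ is strictly increasing in $z_0$, and $z_j$ is strictly convex in $z_0$. Symmetrically, $z_{-j}-z_{-i}$ is strictly monotone and $z_{-j}$ is strictly concave.

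Every difference $f_j-f_i$ with $i<j$ is thus a strictly monotone or strictly convex function of $z_0$, and has at most two zeros. There are finitely many pairs, so some $z_0\in(-d,d)$ makes all the $f_i$ distinct, whatever the value of $\mu$. Lemma~\ref{lem:build} gives the required equilibrium.

\paragraph{Part (c)} Fix $\theta>0$ and $r>2\theta$. By (\ref{eq:cube}), along the sequence all pools meeting $[-r,r]$ have length at most $\ell$, for some positive $\ell\to0$. Apply Lemma~\ref{lem:reach} to $W(x)=V(x+\ell)$ with $\kappa=k$ and $X=r-\ell$.

By (\ref{eq:centre}), $W\le W_{4\ell}$. Since $(\theta-\ell)/(4\ell)\to\infty$, (\ref{eq:wup}) gives $\limsup V(\theta)\le\theta^2/2$.

For the reverse inequality let $d=r/(2\Phi)$. Then $W>W_d$ on $[0,r/2)$, because otherwise Lemma~\ref{lem:reach} would give $r-\ell\le r/2$. As $r$ can be arbitrarily large, (\ref{eq:wlow}) gives $\liminf V(\theta)\ge\theta^2/2$.

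The same holds for $\theta<0$, and $V(0)\to0$. So the convex functions $\theta^2-V(\theta)$ converge pointwise to the differentiable function $\theta^2/2$. Their right derivatives $2Z(\theta)$ then converge to $\theta$, and $B(\theta)\to\theta/2$. \eprf

\end{document}
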